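# Multiplayer Reach-Avoid Games via $k$-wise Outcomes: The Price of Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiplayer reach-avoid game, $N_D$ defenders try to keep $N_A$ attackers out of a target in a compact domain with obstacles. The usual way around the dimension of this game is to solve small subgames and merge their outcomes. We study how much this loses, for players with simple motion and no time limit. Let $V$ be the number of attackers that a fully coordinated defense can stop. If each defender has a bounded number of captures, then from all initial positions the players can be split into independent subgames of at most $k$ players that stop at least $V-CN_A/k$ attackers, provided the defenders receive an arbitrarily small advantage in speed and capture radius. The constant $C$ depends on the advantage but not on the team sizes. The order $1/k$ is optimal, and the advantage cannot be dropped in general. If captures are unlimited, we determine the limit of $V/N_A$, with no advantage, for a fixed defending team and attackers with i.i.d. initial data. It equals what blind, randomizing defenders can guarantee against a single attacker.

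## I. Introduction

Reach-avoid games model a team of vehicles protecting a region from an opposing team. With few players they can be solved through a Hamilton-Jacobi-Isaacs equation [1], but the cost of doing so is exponential in the number of players. Chen, Zhou and Tomlin [2] therefore solve only the 1 vs. 1 games and merge the outcomes by a maximum matching. This gives a lower bound on the number $V$ of attackers that can be stopped. It does not say how far that bound is from $V$.

Later work enlarged the subgames. Coalitions of defenders have been assigned to single attackers in convex domains [3], in three dimensions [4], and among obstacles [5]. Zhao and Ji [6] determine how large such coalitions must be. The approximation ratios in [4], [6] compare an assignment with the best assignment, not with $V$. Shishika, Paulos and Kumar [7] find the true value for a class of initial conditions when the defenders are confined to a convex perimeter. Partitions into small sub-team games serve as a surrogate value in [8]. Mean-field theory gives errors of order $N^{-1/2}$ for teams of size $N$ in discrete games with Lipschitz data and a fixed horizon [9], whereas a reach-avoid game may last forever. To our knowledge, subgames of bounded size were not known to approach the value of a general reach-avoid game.

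We show that they do when each defender has a bounded number of captures. Following resource augmentation in scheduling [10], we make the defenders in the subgames slightly faster and enlarge their capture radius slightly. Subgames of $k$ players then lose only $O(N_A/k)$ attackers, for all obstacles, targets, team sizes and initial positions (Theorem 1). The partition is never revised, and only one small game has to be solved. Section VI shows that the rate is sharp and that some advantage is necessary.

With unlimited captures, one defender may stop any number of attackers, so such partitions fail. For this case we give a different reduction, to games with one attacker (Theorem 2). It yields a guarantee for every $N_A$, which is asymptotically exact for a fixed defending team and i.i.d. attackers.

## II. The Reach-Avoid Problem

### A. The Multiplayer Reach-Avoid Game

Let $\Omega\subset\mathbb R^2$ be the free space and $d$ its shortest-path distance. We assume that $d$ is finite and $(\Omega,d)$ is compact, as for a connected polygon with holes. The target $\mathcal T\subset\Omega$ is nonempty and closed. Attacker $i$ and defender $j$ have given initial positions and maximum speeds $u_i,w_j\in[v,1]$, where $v>0$ is fixed. Their paths $a_i,\gamma_j:[0,\infty)\to\Omega$ are otherwise arbitrary.

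Defender $j$ may capture attacker $i$ at time $t$ if $\|a_i(t)-\gamma_j(t)\|\le R$, where $R\ge0$ and the norm is Euclidean. Each attacker is captured at most once. Each defender makes at most $c\in\{1,2,\dots,\infty\}$ captures and may decline a capture. No limit is imposed in [2], while $c=1$ in [7].

An attacker *scores* if it is in $\mathcal T$ at some time $t$ and has not been captured during $[0,t]$. Otherwise it is *stopped*. Thus indefinite delay counts as stopping.

**Definition 1. Value.** A defense maps the attackers' paths to the defenders' paths and captures. It must be nonanticipative: its output on $[0,t]$ depends only on its input on $[0,t]$. The value $V$ is the largest number such that some defense stops at least that many attackers in every attack.

### B. The $k$-Player Subgames

**Definition 2. $k$-wise bound.** A *squad* is a set of players, and its value is the value of the game in which only they are present. Let $P_k$ be the largest sum of values over all partitions of the players into squads of size at most $k$.

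Squads can play side by side and ignore each other, so $P_k\le V$. The number $P_2$ is the maximum matching bound of [2].

**Definition 3. Advantage.** Defenders with advantage $\delta\ge0$ have speeds $e^\delta w_j$ and capture radius $R+\delta$. The corresponding quantities are written $V^\delta$ and $P_k^\delta$.

We address two questions:

1. For $c<\infty$, how quickly does the $k$-wise bound approach $V$, uniformly in the team sizes?
2. For $c=\infty$, what fraction of a large attacking team can be stopped?

## III. The Board Approximation of the Game

We first place a finite game between $V$ and $V^\delta$. Abel et al. [11] also use spare speed to absorb discretization errors, in an escape game.

Fix $\delta\in(0,1]$ and put
$$\tau=\delta^2v/260,\qquad \eta=\delta v\tau/12 .$$
Choose a finite set $Z\subset\Omega$ of *nodes*, and for each $p\in\Omega$ a node $[p]$ with $d(p,[p])\le\eta$. The *stride* $s$ of a player is the least multiple of $\eta$ satisfying
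$$u\tau+2\eta\le s\le(1+\delta/4)u\tau\quad\text{for an attacker of speed }u,\tag{1}$$
$$(1+\delta/2)w\tau+2\eta\le s\le(1+\delta)w\tau\quad\text{for a defender of speed }w.\tag{2}$$
Both intervals have length at least $\eta$, and all strides are at most $2\tau$.

**Definition 4. Board game.** A player starting at $p$ becomes a token at $[p]$. Each defender token has $c$ shots. Each round $n\ge1$ has four steps, and round $0$ has only the last two.

1. Each attacker token moves to a node within its stride, or stays.
2. Each defender token does the same.
3. Defender tokens may spend shots. A shot removes one attacker token within Euclidean distance $R+\delta/2$.
4. Each remaining attacker token on a node $z$ with $d(z,\mathcal T)\le2\tau$ scores and is removed.

The *label* of a token records its team, node and stride, and for a defender its remaining shots. Let $\Lambda$ be the number of possible labels. A *position* is the vector $x$ of label counts. Let $W(x)$ be the largest number of attacker tokens that the defenders can guarantee never score.

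For finite $c$ we have $\Lambda\le24(c+2)|Z|/(\delta v)$. In a fixed polygon we can take $|Z|=O(\eta^{-2})$, so $\Lambda=O(c\,\delta^{-7})$ for fixed $v$.

**Lemma 1.** For any set of players with position $x$, we have $V\le W(x)\le V^\delta$.

*Proof.* We first show $W(x)\le V^\delta$. Play round $n$ of an optimal board strategy at time $n\tau$, placing the token of attacker $i$ at $[a_i(n\tau)]$ until it is removed. These moves are legal by (1). During $[n\tau,(n+1)\tau]$, each defender travels to its token's new node, which is possible by (2).

At time $n\tau$, a defender is within $2\tau$ of its token and an attacker is within $\eta$ of its token. Since $2\tau+\eta\le\delta/2$, each shot can be made as a capture at that time. Suppose an attacker scores during $[n\tau,(n+1)\tau)$. Its token has not been shot by round $n$, and $d([a_i(n\tau)],\mathcal T)\le\tau+\eta\le2\tau$. So its token also scores.

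Next we show $V\le W(x)$. The board defenders simulate an optimal defense against virtual attackers. They must learn of each virtual capture before the corresponding token scores, so a virtual attacker will run ahead of its token near the target. Put
$$\tau'=(1+\delta/2)\tau,\qquad\rho=26\tau/\delta,\qquad t_n=2\rho/v+n\tau' .$$
Round $0$ corresponds to the virtual time interval $I_0=[0,t_0]$, and round $n\ge1$ to $I_n=(t_{n-1},t_n]$.

During $I_n$, each virtual attacker travels along a shortest path to the node that its token occupies in round $n$. This is possible by (1). On first arriving at such a node within $\rho$ of $\mathcal T$, it stops following the token and *dashes* to $\mathcal T$ along a shortest path at full speed. It stands still after the dash, and in all rounds after its token is shot.

A dash from the initial node ends within $I_0$, because $\eta+\rho\le2\rho$. A dash from the node of round $n\ge1$ has length $h\in(\rho-2\tau,\rho]$, so $h>24\tau/\delta$. It lasts $r=\lceil h/(u\tau')\rceil$ rounds. By (1), $s/(u\tau')\le1-\delta/6$. In these rounds the token therefore travels at most
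$$rs\le(1-\delta/6)h+2\tau<h-2\tau .$$
This has two consequences:

- A token can score in round $n$ only if its dash has ended by time $t_n$.
- Until its dash ends, a virtual attacker is within $2\rho$ of its token's node in the current round.

The token moves up to round $n$ determine the virtual attack on $[0,t_n]$, and hence the virtual defense on $[0,t_n]$. In round $n$, place defender token $j$ at $[\gamma_j(n\tau')]$. This is legal by (2), and the token is within $t_0+\eta$ of $\gamma_j(t)$ for all $t\in I_n$.

Copy as a shot every capture in $I_n$ that occurs no later than the end of the victim's dash. The victim's token is still on the board. It is in range because
$$2\rho+t_0+\eta\le5\rho/v=\delta/2 .$$
If a token scores, its virtual attacker has therefore completed its dash uncaptured. So at most $N_A-V$ tokens score. ∎

## IV. From $k$-Player to Multiplayer

In this section $c<\infty$.

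**Theorem 1.** For every $\delta\in(0,1]$ there is a constant $C$, depending only on $\Omega$, $v$, $c$ and $\delta$, such that
$$P_k^\delta\ \ge\ V-\frac{C\,N_A}{k}$$
for all $k$, $N_A$, $N_D$, $\mathcal T$, $R$, all speeds in $[v,1]$ and all initial positions. One may take $C=12c\Lambda^5$. For a fixed polygon and fixed $v$, this is $O(c^6\delta^{-35})$.

### A. Removing Players

**Lemma 2.** Removing one token from a position lowers $W$ by at most $c$.

*Proof.* The defenders play as if the token were present. An imagined attacker stands still, and shots at it are not fired. This loses at most one stopped attacker. Attackers shot by an imagined defender are ignored from then on, and there are at most $c$ of them. ∎

**Lemma 3.** Suppose a position has $a$ attackers. Reducing every defender entry that exceeds $a|Z|$ to $a|Z|$ does not lower $W$.

*Proof.* For each reduced label, send $a$ of its tokens to each node they can reach, by a fastest route, and leave them there. Simulate an optimal strategy for the original position. If a simulated token that began with this label shoots from a node, then the $a$ tokens sent to that node have already arrived. At most $a$ shots occur in the whole game, so one of these tokens has not yet fired and can take the shot. ∎

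### B. Scaling Down a Strategy

The main step converts a strategy for a large game into one for a proportional small game. Rounding each round separately would let errors accumulate without bound. We round cumulative counts instead, an idea from discrete load balancing [12]. The additional difficulty here is that a shot changes both teams, so their roundings must agree.

**Lemma 4.** For every position $y$ and integer $m\ge1$,
$$W(y)\ge W(my)/m-2c\Lambda^3 .$$

*Proof.* Form $y^+$ by adding $2\Lambda^2$ reserve tokens of each defender label to $y$. By Lemma 2 it suffices to show $W(y^+)\ge W(my)/m$. We play the *small* game from $y^+$ while simulating an optimal strategy in the *large* game from $my$.

An *event* $e$ is either a move from one defender label to another, or a shot $(\beta,\alpha)$ by a defender with label $\beta$ at an attacker with label $\alpha$. Each event changes the label of one defender. Let $F_e$ and $G_e$ count the occurrences of $e$ so far in the large and small games. Write $F_\alpha=\sum_\beta F_{(\beta,\alpha)}$, and define $G_\alpha$ likewise. The rules are as follows.

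1. The move of each small attacker is copied by $m$ large attackers with the same label. All other large attackers stay.
2. After the large defenders move, the small defenders move so that $G_e=\lceil F_e/m\rceil$ for each move event $e$.
3. The large shots are processed one at a time. When a shot increases $\lceil F_\alpha/m\rceil$, the small defenders make one shot $e=(\beta,\alpha)$, with $\beta$ chosen so that $G_e<F_e/m$.

Rule 3 maintains $G_\alpha=\lceil F_\alpha/m\rceil$. A suitable $\beta$ exists because $G_\alpha=(F_\alpha-1)/m$ at the moment of choice. The event is a legal shot because $F_e>0$. We must check that the required tokens are present.

*Defenders.* The error $G_e-F_e/m$ lies in $[0,1)$ for move events. For shot events it is less than $1$. It is also greater than $-\Lambda$, because the errors of the shots at a given $\alpha$ have a nonnegative sum.

Let $B_\beta$ and $b_\beta$ be the large and small counts of label $\beta$, each computed as the initial count plus arrivals minus departures. At most $\Lambda$ events lead out of $\beta$, and at most $\Lambda$ shot events lead into it. Hence
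$$b_\beta\ \ge\ B_\beta/m+2\Lambda^2-\Lambda-\Lambda^2\ \ge\ 0 .\tag{3}$$
Applied just after a prescribed shot, (3) shows that the shooter existed. It also holds when the departures of a round's moves have been counted but their arrivals have not, since $B_\beta\ge0$ then too. So rule 2 can be carried out with each token moving at most once.

*Attackers.* Let $A_\alpha$ and $a_\alpha$ be the large and small counts of label $\alpha$. If $\alpha$ is not at a scoring node, the rules preserve
$$A_\alpha=ma_\alpha+(mG_\alpha-F_\alpha),$$
and the last term is nonnegative. Thus rule 1 is always possible. Just before a large shot that triggers a small one, the last term is $0$ and $A_\alpha\ge1$. Hence $a_\alpha\ge1$, and the small shot has a victim.

If $\alpha$ is at a scoring node, no token remains there from an earlier round. So $A_\alpha=ma_\alpha$ when shooting begins. At most $ma_\alpha$ large shots follow, and these trigger at most $a_\alpha$ small shots. Again each has a victim.

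*Score.* Consider a scoring label $\alpha$ at the end of a round. Let $n_\alpha$ be the number of small attackers that have had this label so far. Then $n_\alpha-G_\alpha$ small attackers have scored there. The number of large attackers that have scored there is
$$mn_\alpha-F_\alpha\ge m(n_\alpha-G_\alpha).$$
Summing over $\alpha$, the small score never exceeds $1/m$ times the large score. ∎

### C. Forming the Squads

**Algorithm 1.** Given $k$ and the position $x$ of all players, with $N_A\ge1$:

1. Set $m=\lceil2\Lambda^2N_A/k\rceil$ and $y=\lfloor x/m\rfloor$, entry by entry.
2. Reduce the defender entries of $y$ as in Lemma 3, obtaining $y'$.
3. Form $m$ disjoint squads, each with position $y'$. Leave the other players as singletons.
4. Solve the board game from $y'$ once. Each squad uses this solution as in the first half of the proof of Lemma 1.

*Proof of Theorem 1.* The position $y'$ has $a\le N_A/m$ attackers and at most $a\Lambda^2$ defenders. So each squad has at most $2a\Lambda^2\le k$ players. Lemmas 1 and 3 give
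$$P_k^\delta\ge mW(y')\ge mW(y).$$
If $m=1$, then $y=x$ and the right side is at least $V$.

Otherwise $m\le4\Lambda^2N_A/k$. The position $my$ arises from $x$ by removing fewer than $m\Lambda$ tokens. Lemmas 4, 2 and 1 give, in turn,
$$mW(y)\ge W(my)-2cm\Lambda^3\ge W(x)-3cm\Lambda^3\ge V-\frac{12c\Lambda^5N_A}{k}.\qquad∎$$

**Remark 1.** Given the board and the players' labels, Algorithm 1 uses $O(N_A+N_D)$ operations and solves one finite game with at most $k$ tokens. Its output also bounds the original game from above: no defense without the advantage guarantees more than $mW(y')+CN_A/k$ stopped attackers.

### D. Reducing the Advantage

The advantage can be removed on average over the defenders' capabilities. In the next result, the squads and the coordinated team have the same speeds and radius.

**Corollary 1.** Fix a polygon $\Omega$, $v$ and $c<\infty$. Uniformly over all other data,
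$$\int_0^1(V^s-P_k^s)\,ds=O\big(N_A\,k^{-1/36}\big).$$

*Proof.* After rescaling time, all speeds involved lie in $[v/e,1]$. For $s\in[\delta,1]$, Theorem 1 gives $P_k^s\ge V^{s-\delta}-O(\delta^{-35}N_A/k)$. The integral is therefore at most
$$\int_{1-\delta}^1V^s\,ds+O(\delta^{-35}N_A/k).$$
Use $V^s\le N_A$ and take $\delta=k^{-1/36}$. ∎

In the convex point-capture model, extra speed alone suffices if the attackers start away from the target.

**Corollary 2.** Let $\Omega$ and $\mathcal T$ be convex, let $\mathcal T$ have nonempty interior, and let $R=0$ and $c=1$. Suppose no defender is slower than any attacker, and all attackers start at distance at least $\delta\in(0,1]$ from $\mathcal T$. Then squads of at most $k$ players, with defender speeds $e^\delta w_j$ and capture radius $0$, stop at least $V-C'N_A/k$ attackers. Here $C'$ depends only on $\Omega$, $\mathcal T$, $v$ and $\delta$.

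*Proof.* Choose the origin so that $B(0,r_0)\subset\mathcal T\subset\Omega\subset B(0,D)$ with $r_0>0$. Put $\lambda(t)=1+\theta\min(t,1)$ and $\sigma=1+\theta D/v$, where $\theta>0$ is small.

Feed an optimal defense the admissible virtual attack $\tilde a_i(\sigma t)=a_i(t)/\lambda(t)$, and let $\tilde\gamma$ be its reply. Defender $j$ follows the projection of $\lambda(t)\tilde\gamma_j(\sigma t)$ onto $\Omega$. Its speed is at most $(1+\theta)\sigma w_j+\theta D$, which is at most $e^{\delta/2}w_j$ for small $\theta$. Every virtual capture is a real one.

Let $r=\min(\delta/2,\theta\delta r_0/2)$, and let $\mathcal T'$ be the closed $r$-neighborhood of $\mathcal T$ in $\Omega$. If $a_i(t)\in\mathcal T'$, then $t\ge\delta/2$, so
$$a_i(t)\in\mathcal T+(\lambda(t)-1)\mathcal T=\lambda(t)\mathcal T .$$
The virtual attacker is then in $\mathcal T$. Hence the game with target $\mathcal T'$ and speeds $e^{\delta/2}w_j$ has value at least $V$.

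Apply Theorem 1 to that game with advantage $\delta'=\delta vr/2\le\delta/2$. Consider a capture at radius $\delta'$ made no later than the attacker's first arrival in $\mathcal T'$. Replace it by a chase, in which the defender runs to where the attacker was and then follows its trail. The defender gains at rate at least $\delta v$, so it reaches the attacker within time $r/2$. This is before the attacker can reach $\mathcal T$. ∎

## V. From One Attacker to a Swarm

Now let $c=\infty$, so we may assume that every attacker in range is captured. One defender on a point target can then stop all attackers, while $P_k^\delta<k$. A different kind of subgame is needed.

### A. Patrols

Fix the defenders and their initial positions. Let $\Gamma$ be the set of their joint paths. With uniform convergence on bounded intervals, $\Gamma$ is compact and metrizable. The *type* of an attacker is its initial position and speed, a point of $\Theta=\Omega\times[v,1]$, which we give the maximum metric.

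A path $a$ *beats* $\gamma\in\Gamma$ with margin $\varepsilon>0$ by time $H$ if there is $t^*\le H$ such that $a(t^*)\in\mathcal T$ and
$$\|a(t)-\gamma_j(t)\|\ge R+\varepsilon\quad\text{for all $j$ and all }t\le t^* .$$
An attacker scores exactly when its path beats $\gamma$ for some $\varepsilon$ and $H$.

**Definition 5. Patrol outcome.** A *patrol* is a Borel probability measure $\pi$ on $\Gamma$. A *response* of type $p$ is a Borel nonanticipative map $\phi$ from $\Gamma$ to attacker paths of type $p$. Put
$$q(p,\pi)=\inf_\phi\ \pi\{\gamma:\phi(\gamma)\text{ does not beat }\gamma\}.$$

Patrolling defenders observe nothing. The lone attacker knows $\pi$ and watches them.

**Theorem 2.** Let $c=\infty$ and fix the defending team.

1. For any attacker types $p_1,\dots,p_{N_A}$ and any patrol $\pi$,
$$V\ge\sum_iq(p_i,\pi).$$
2. If $p_1,p_2,\dots$ are independent with common law $\mu$, then almost surely
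$$\lim_{N_A\to\infty}\frac V{N_A}=\max_\pi\int_\Theta q(p,\pi)\,d\mu(p).$$

The principle that many pieces behave like one mixed strategy appears in the discrete games of Spencer [13] and Schapire [14]. Differential games with a blind player are studied in [15]. Here we must handle continuous time, an unbounded horizon and a discontinuous payoff.

### B. The Guarantee for Every Team Size

**Definition 6. Follower.** A follower with period $\Delta$ is an attacker that receives a waypoint $z_n$ at each time $n\Delta$. Until the next such time, it runs at full speed along a shortest path to $z_n$, halting on arrival. At the first time $n\Delta$ at which it is within $2\Delta$ of $\mathcal T$, it abandons the waypoints and runs along a shortest path to $\mathcal T$. Shortest paths are chosen by a fixed rule.

**Lemma 5.** Given $\varepsilon$ and $H$, the following holds for all sufficiently small $\Delta$. Suppose $a$ has type $p$ and beats $\gamma$ with margin $\varepsilon$ by time $H$. Suppose a follower has type within $\Delta^3$ of $p$, and $d(z_n,a(n\Delta))\le\Delta^3$ whenever $n\Delta\le H$. Then the follower beats, by time $H+1$, every $\gamma'$ that is within $\varepsilon/2$ of $\gamma$ on $[0,H]$.

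*Proof.* Let $b$ be the follower's path. Put $e_n=d(b((n+1)\Delta),a(n\Delta))$ and $e_{-1}=d(b(0),a(0))$. While the waypoints are followed and $n\Delta\le H$, the triangle inequality gives $e_n\le e_{n-1}+3\Delta^3$. Hence $e_n\le(3H/\Delta+4)\Delta^3\le\Delta$ for small $\Delta$.

So the follower abandons the waypoints by time $(\lfloor t^*/\Delta\rfloor+1)\Delta$, and reaches $\mathcal T$ at most $2\Delta/v$ later. For each time $t$ up to its arrival, there is a multiple $t'\le t^*$ of $\Delta$ with $d(b(t),a(t'))\le3\Delta$ and $|t-t'|\le3\Delta/v$. Therefore
$$\|b(t)-\gamma_j'(t)\|\ge R+\varepsilon/2-6\Delta/v>R .\qquad∎$$

*Proof of Theorem 2, part 1.* For an integer $L$, consider the following game on $[0,L]$. The attackers are followers with period $\Delta=1/L$. At each time $n\Delta$ they announce waypoints from a fixed finite $\Delta^3$-net. The defenders then choose their motion for the next period. The payoff is the number of followers that have not scored by time $L$. Backward induction gives a value $V_L$ and optimal strategies.

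For fixed waypoints, the payoff is upper semicontinuous in the defenders' path. Finite minima preserve this property. So does maximizing over the continuations of a path, by compactness. The attackers' optimal strategy can therefore be made Borel, by always taking the first minimizer in a fixed order.

Under this strategy, attacker $i$, held still after time $L$, plays a response $\phi_i$. For every $\gamma$, at most $V_L$ of the paths $\phi_i(\gamma)$ fail to beat $\gamma$. Integrating against $\pi$ gives $V_L\ge\sum_iq(p_i,\pi)$.

Now take any attack $a$, and use as waypoints the net points nearest to $a_i(n\Delta)$. Let $\gamma^L(a)$ be the defenders' optimal reply, held still after time $L$. Each map $a\mapsto\gamma^L(a)$ is nonanticipative. So is the limit $\gamma(a)\in\Gamma$ along a fixed nonprincipal ultrafilter on the integers $L$.

The attackers that score against $\gamma(a)$ do so with a common $\varepsilon$ and $H$. There are arbitrarily large $L$ for which $\gamma^L(a)$ is within $\varepsilon/2$ of $\gamma(a)$ on $[0,H]$. For such an $L$, Lemma 5 shows that their followers score against $\gamma^L(a)$ by time $L$. Thus $\gamma(a)$ stops at least $V_L\ge\sum_iq(p_i,\pi)$ attackers. ∎

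### C. Asymptotic Optimality

**Definition 7. Certificate.** A certificate is a pair of open sets $O\subset\Theta$ and $U\subset\Gamma$ with the following property, for some $\Delta>0$. Every type in $O$ has a response that beats all $\gamma\in U$, and whose output up to time $(n+1)\Delta$ depends only on $\gamma$ up to time $n\Delta$, for every $n$. In particular, $(\Theta,\emptyset)$ is a certificate.

**Lemma 6.** The number $q(p,\pi)$ is the infimum of $\pi(\Gamma\setminus U)$ over all certificates $(O,U)$ with $p\in O$. Hence it is upper semicontinuous in $p$.

*Proof.* Clearly $q$ is at most the infimum. Conversely, fix $\xi>0$ and a nearly optimal response $\phi$. By Lusin's theorem there are $\varepsilon$, $H$ and a compact set $K$ with $\pi(K)\ge1-q(p,\pi)-\xi$, such that $\phi$ is continuous on $K$ and $\phi(\kappa)$ beats each $\kappa\in K$ with margin $\varepsilon$ by time $H$. We may assume $K\ne\emptyset$. Take $\Delta$ from Lemma 5.

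There is $\zeta\in(0,\varepsilon/2]$ with the following property. If $\kappa,\kappa'\in K$ are within $2\zeta$ on $[0,n\Delta]$, where $n\Delta\le H$, then
$$d\big(\phi(\kappa)(n\Delta),\phi(\kappa')(n\Delta)\big)\le\Delta^3 .$$
Otherwise, compactness and continuity would give two paths that agree on some $[0,n\Delta]$ but receive different responses there.

Choose a finite ordered set $K_0\subset K$ such that $K$ is contained in the open set $U$ of paths at distance less than $\zeta$ from $K_0$ on $[0,H]$. At time $n\Delta\le H$, a follower selects the first $\kappa\in K_0$ within $\zeta$ of the path observed so far, and uses the waypoint $\phi(\kappa)(n\Delta)$. If there is no such $\kappa$, or if $n\Delta>H$, it uses a fixed waypoint.

This response is Borel. By Lemma 5 it beats every $\gamma\in U$, for every type in the open $\Delta^3$-ball about $p$. Since $\pi(U)\ge\pi(K)$, the lemma follows. ∎

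*Proof of Theorem 2, part 2.* A *scheme* is a finite Borel partition $(E_l)$ of $\Theta$ together with certificates $(O_l,U_l)$ such that $E_l\subset O_l$. Associate with it the upper semicontinuous function
$$f(\gamma)=\sum_l\mu(E_l)\,\mathbf 1\{\gamma\notin U_l\}.$$
Let $\mathcal F$ be the convex hull of these functions. For every $\pi$,
$$\inf_{f\in\mathcal F}\int f\,d\pi=\int q(p,\pi)\,d\mu(p).\tag{4}$$
Indeed, Lemma 6 gives "$\ge$". For "$\le$", cover each open set $\{p:q(p,\pi)<s\}$, with $s$ rational, by countably many certificates with $\pi(\Gamma\setminus U)<s$. List all of these, starting with $(\Theta,\emptyset)$. Assign each type to its best certificate among the first $n$, and apply dominated convergence as $n\to\infty$.

Fan's minimax theorem [16] allows the maximum and infimum to be exchanged for a function on a product of convex sets that is affine in each variable, provided the maximizing variable ranges over a compact Hausdorff set on which the function is upper semicontinuous. This applies to $\int f\,d\pi$ with the weak topology on patrols. By (4),
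$$\max_\pi\int q(p,\pi)\,d\mu(p)=\inf_{f\in\mathcal F}\max_{\gamma\in\Gamma}f(\gamma)=:Q .$$

Part 1, applied with a maximizing $\pi$, and the strong law of large numbers give $\liminf V/N_A\ge Q$ almost surely.

For the converse, fix $\xi>0$. Choose a convex combination $f=\sum_h\theta_hf_h$ of scheme functions with $f\le Q+\xi$. Let each attacker independently pick scheme $h$ with probability $\theta_h$, and use the response of the certificate that this scheme assigns to its type.

Against any defense, these responses determine a play, by induction over their sampling times. If the defenders' path is $\gamma$, an attacker using $(O,U)$ is stopped only if $\gamma\notin U$. Only finitely many certificates are in use. So the strong law bounds the stopped fraction by $f(\gamma)+o(1)$, uniformly in $\gamma$. Hence $\limsup V/N_A\le Q+\xi$ almost surely. Let $\xi\to0$ along a sequence. ∎

## VI. Examples

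### A. The Rate $1/k$ Is Sharp

**Theorem 3.** There is a fixed polygon with a fixed target and capture radius, with $c=1$ and all speeds equal, that has the following property. For every $n$ there are initial positions with $N_A=3n$ and $N_D=4n$ such that
$$P_k^\delta\le V+1-\frac{N_A}{6k}\qquad\text{for all $k$ and all }\delta\in[0,1/2].$$

*Proof.* Let $R=2$ and $\mathcal T=[-7,7]\times[-0.1,0.1]$, and let all speeds be $1$. Attach to $\mathcal T$ three corridors of width $0.2$:

- a *lower* corridor with center line $(-4,0),(-4,-4),(4,-4),(4,0)$;
- two *upper* corridors with center lines $(\pm6,0),(\pm6,4),(\pm2,4),(\pm2,0)$.

Place $n$ attackers at the midpoint of each corridor.

Call the points $(\pm3,0)$ and $(\pm5,0)$ *posts*. Within distance $0.2$ of each post, attach to $\mathcal T$ a narrow zigzag passage whose dead end is at path distance at least $30$ from $\mathcal T$. Place $n$ defenders at each dead end. Each lower mouth is then in range of the two posts beside it, and each upper mouth is in range of one post.

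*The full team.* The defenders stand still and capture each attacker as it first touches $\mathcal T$, if they can. For a lower attacker they use the adjacent post with more unused defenders.

Consider one side, at which $s$ lower attackers arrive. At most $2n$ attackers arrive there in all. So every lower attacker is captured, and upper attackers get past at most one of the two posts. Suppose they get past a post that captures $g$ lower attackers, and let $y$ upper attackers arrive at the other post. The number that score is at most $(n-y)-(n-g)=g-y$.

Just before its last capture of a lower attacker, the first post had used no more defenders than the other. Hence $g-1\le(s-g)+y$, and so $g-y\le(s+1)/2$. Adding the two sides, at most $n/2+1$ attackers score. Thus $V\ge5n/2-1$.

*A squad.* Suppose a squad has $a$ lower attackers, and $b_-$ and $b_+$ defenders on the two sides. Send $s_-$ lower attackers to the left and $s_+=a-s_-$ to the right, along the center line. They arrive by time $8$ and stay there. The upper attackers wait until time $8$. On each side they then all run to the mouth whose post has fewer unused defenders, arriving by time $14$.

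Since $14e^{1/2}<30$, all captures up to time $14$ occur within $2.7$ of the capturing defender's post. So a lower attacker can be captured only by defenders on its side, and an upper attacker only by those of its chosen post. If a side makes $g\le s_\pm$ captures by time $8$, it stops at most
$$g+\lfloor(b_\pm-g)/2\rfloor\le\lfloor(b_\pm+s_\pm)/2\rfloor$$
attackers. The squad's value is therefore at most $(a+b_-+b_+)/2$. If $a\ge1$, choosing $s_-\in\{0,1\}$ with $b_-+s_-$ odd lowers this bound by $1/2$.

In any partition, at least $n/k$ squads contain a lower attacker. Hence $P_k^\delta\le5n/2-n/(2k)$. ∎

### B. Some Advantage Is Necessary

Nonconvex targets can require large coalitions [6]. A simple instance shows that Theorem 1 fails for $\delta=0$.

Let $\Omega=[-3,3]^2$, $\mathcal T=\{p\in\Omega:\|p\|\ge1\}$ and $R=0$, with all speeds equal to $1$. Take $n\ge\max(k,3)$ equally spaced unit vectors $e_l$. Put all attackers at the origin, and put $N_A$ defenders at each point $2\cos(\pi/n)e_l$.

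Assign to each attacker one defender from each point. Defender $l$ mirrors that attacker in the line $\langle p,e_l\rangle=\cos(\pi/n)$. These lines bound a polygon inscribed in the unit circle, so every attacker is stopped and $V=N_A$.

A squad of at most $k$ players that contains an attacker has no defender from some point $2\cos(\pi/n)e_l$. Its attackers run straight to $e_l$. Since $\cos(2\pi/n)<\cos(\pi/n)$, they reach every point of this segment strictly before any of the squad's defenders. Thus $P_k=0$.

## VII. Conclusion and Future Work

With bounded captures and an arbitrarily small advantage, the worst-case price of splitting a reach-avoid game into $k$-player subgames is of order $N_A/k$. With unlimited captures, the fraction of a large i.i.d. swarm that a fixed team can stop is determined by single-attacker games against a patrol.

The constant in Theorem 1 is far too large for direct use, and its true dependence on $\delta$ remains open. Theorem 2 provides neither a convergence rate nor a method for finding the best patrol. Finally, Lemma 4 uses the fact that attackers can wait in place, so vehicles that cannot stop would need a new argument.
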